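\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{ass}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbb I}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\saw}{saw}
\DeclareMathOperator{\fej}{fej}

\title{Selecting Informative Confidence Sets without Labels:\\ Optimal Power and the Exact Price of FCR Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With labeled calibration data, informative prediction sets can be selected with finite-sample control of the false coverage rate (FCR) and with asymptotically oracle power \citep{SRRH}. We study the same optimization problem in the setting for which the FCR was introduced, where no labels exist. There are $m$ independent observations $X_i\sim N(\theta_i,1)$, and the FCR must be controlled for every $\theta\in\R^m$. We construct a valid procedure that does not use the distribution $G$ of the effects. For every regular $G$ with exponential or heavier tails, it attains the power of the Bayes oracle in the limit. Moreover, no valid procedure, even one designed for $G$, exceeds its power by more than $o(1/\sqrt{\log m})$. This holds for finite informative families and for continuous ones, such as sign-determining intervals. For finite families we find the exact price of validity: the optimal power is that of the oracle at level $\alpha-\pi\kappa/\sqrt{\log m}$, where $\kappa$ is the average posterior density on the boundary of the reported sets.
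\end{abstract}

\section{Introduction}

Large studies estimate many parameters and report confidence sets for only some of them. A natural rule is to report a set when it is informative, for instance when it determines the sign of the effect. Such a rule destroys marginal coverage guarantees, and \citet{BY} proposed the FCR as the error to control in their place. This raises an optimization problem: how much information can be reported at a given FCR?

For example, in a genetic study one may report, for as many variants as possible, a short interval that excludes zero. An oracle who knows the distribution of the effects would use posterior probabilities to choose both the variants and their intervals. The analyst does not know this distribution. Nor can the analyst check any interval against the truth, since no effect is ever observed.

We consider independent $X_i\sim N(\theta_i,1)$, $i\in[m]$, a family $\cI$ of informative sets, and weights $w(C)$ measuring the value of a correct report $C\in\cI$. A procedure is \emph{valid} if its FCR is at most $\alpha$ for every $\theta\in\R^m$. Its weighted power is evaluated when the $\theta_i$ are drawn independently from a prior $G$.

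For prediction with a labeled calibration sample, informative selection was developed by \citet{GHMR}; see also \citet{LZGS}. Our starting point is \citet{SRRH}, who introduced the weighted power objective and found the oracle policy for finite $\cI$. Under nestedness and regularity assumptions, they obtained finite-sample FCR control with a power loss that decays polynomially in the sample sizes. Their method counts the errors that each candidate policy makes on the labeled sample. It therefore does not apply to parameters, and they also leave infinite families open.

For parameters, \citet{BY} and \citet{WY} obtain validity by adjusting the level of marginal intervals. These can be much wider than Bayes intervals \citep{Efron}. Empirical Bayes methods narrow the gap under other guarantees, such as FCR control averaged over a parametric prior \citep{ZH} or asymptotic average coverage \citep{AKP}. The intervals of \citet{WPS} approach a more constrained oracle, which must have selective coverage at each parameter value. We know of no earlier procedure that is valid and attains the unrestricted oracle power for general informative families, nor of a sharp bound on what valid procedures must lose.

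We provide both. For a finite family, the largest power of a valid procedure is
\begin{equation}\label{eq-headline}
\Psi\Big(\alpha-\frac{\pi\kappa}{\sqrt{\log m}}\Big)+o\Big(\frac1{\sqrt{\log m}}\Big).
\end{equation}
Here $\Psi(a)$ is the oracle power at level $a$, and $\kappa$ is the posterior density summed over the endpoints of a set and averaged over the oracle's reports. The reason is that the data reveal $G$ only at frequencies below $\sqrt{\log m}$. Near an endpoint, they cannot distinguish a density from a lattice of spacing $2\pi/\sqrt{\log m}$ with a point exactly on that endpoint. This lattice removes half a cell of coverage, and it turns out to be the worst case.

Several tools come from earlier work. Optimizing over a confidence set for the prior is the localization method of \citet{IW}. The role of lattices in Fourier smoothing inequalities goes back to \citet{Esseen}, and we use Beurling's extremal function as presented by \citet{Vaaler}. Logarithmic rates are classical in Gaussian deconvolution \citep{Fan} and in estimating a null proportion \citep{Jin,CJ}. Those results concern the estimation of a fixed target. Here the sets are chosen from the data, and the bound must hold for all procedures, including those that move their endpoints away from the lattice.

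The paper is organized as follows.
\begin{itemize}
\item In \S~\ref{sec-oracle} we define the oracle benchmark and the constant $\kappa$.
\item In \S~\ref{sec-proc} we give the procedure and prove that it is valid for every $m$.
\item In \S~\ref{sec-main} we prove our main result, Theorem~\ref{thm-main}. It gives second-order optimality for finite and continuous families, and formula \eqref{eq-headline}.
\item In \S~\ref{sec-app} we apply it to FDR control, sign classification and sign-determining intervals.
\item In \S~\ref{sec-disc} we describe what remains open.
\end{itemize}

\section{The oracle benchmark}\label{sec-oracle}

Fix $\alpha\in(0,1)$. A procedure $\cP$ is a possibly randomized function of $(X_1,\dots,X_m)$. For each $i$ it returns $D_i\in\{0,1\}$ and, if $D_i=1$, a set $C_i\in\cI$. Put $R=\sum_iD_i$ and $V=\sum_iD_i\1\{\theta_i\notin C_i\}$. Validity means that $\E_\theta[V/(R\vee1)]\le\alpha$ for all $\theta\in\R^m$. For $\theta_i$ iid from $G$, let
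\[
\Pi_m(\cP,G)=\E\Big[\frac1m\sum_{i=1}^mD_i\,w(C_i)\1\{\theta_i\in C_i\}\Big],
\qquad
\Pi_m^*(G)=\sup_{\cP\text{ valid}}\Pi_m(\cP,G).
\]
The procedures in this supremum may depend on $G$.

\subsection{Informative families and priors}

Informativeness is determined by the position of a set relative to a finite set $S\subset\R$ of \emph{thresholds}.

\begin{ass}\label{ass-family}
Each $C\in\cI$ is a nonempty union of at most $k$ disjoint open intervals. If $\Xi$ is an increasing homeomorphism of $\R$ that fixes each point of $S$, then $\Xi(C)\in\cI$. On each orbit of these maps, the weight $w:\cI\to(0,1]$ has bounded first and second derivatives as a function of the endpoints outside $S$.
\end{ass}

There are finitely many orbits, and each is convex in these coordinates. Every finite family of finite unions of open intervals qualifies, with arbitrary weights: take $S$ to be the set of its endpoints. So do the intervals that exclude $0$, the intervals that avoid an indifference zone $[-t,t]$, and the family of all intervals, for instance with $w(C)=1/(1+|C|)$ on bounded intervals. We write $\partial C$ for the list of finite endpoints of the components of $C$. A point shared by two components is listed twice.

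\begin{ass}\label{ass-prior}
$G(d\theta)=g(\theta)d\theta+\sum_{t\in S}p_t\delta_t(d\theta)$, where $g>0$, $\log g$ is Lipschitz, and $\int|\theta|^{1/2}g(\theta)d\theta<\infty$. If $\cI$ is infinite, all $p_t$ are zero.
\end{ass}

This covers Laplace, logistic and Cauchy densities. It also covers any finite Gaussian mixture with an arbitrarily small Laplace component. The assumption is used only for power, never for validity.

Let $\phi$ be the standard normal density. Under a prior $Q$, the density and distribution function of $X$ are denoted by $f_Q$ and $F_Q$. We write $f=f_G$. The posterior is $G(\cdot\mid x)$, and its continuous part has density $g(y\mid x)=\phi(x-y)g(y)/f(x)$.

\subsection{The oracle problem}

A \emph{policy} $\rho$ is a randomized rule that maps a single observation $x$ to a decision $(D,C)$. For $\theta\sim Q$, set
\[
s_Q(\rho)=\PP(D=1),\quad v_Q(\rho)=\PP(D=1,\theta\notin C),\quad \Pi_Q(\rho)=\E[D\,w(C)\1\{\theta\in C\}].
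\]
These are linear in $Q$, so they also make sense for signed measures. The \emph{null} policy never reports. A \emph{strategy} $\nu$ draws a policy at random and applies it to all observations. With $0/0=0$, define
\[
\Pi_Q(\nu)=\E_\nu\Pi_Q(\rho),\qquad r_Q(\nu)=\E_\nu\frac{v_Q(\rho)}{s_G(\rho)},\qquad
\Psi(a)=\sup\{\Pi_G(\nu):r_G(\nu)\le a\}.
\]
The denominator of $r_Q$ is always computed under $G$. The function $\Psi$ is concave and non-decreasing. Its left derivative $\lambda=\Psi'(\alpha-)$ is finite, and it is positive if $\Psi(\alpha)<\Psi(1)$.

The oracle of \citet{SRRH} uses a single policy, so its power is at most $\Psi(\alpha)$. For FDR control, single policies can be strictly suboptimal, and mixtures give the correct limit \citep{HR,NW}. Mixtures give the correct limit here too, as we show in \S~\ref{app-reduction}.

\begin{prop}\label{prop-bayes}
Under Assumptions~\ref{ass-family} and~\ref{ass-prior}, the largest power of a procedure whose FCR, averaged over $G$, is at most $\alpha$ equals $\Psi(\alpha)+O(1/\log m)$.
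\end{prop}

Let $\Gamma_\nu(dx,dC)=\E_\nu[\rho(dC\mid x)f(x)dx/s_G(\rho)]$. This measure on $\R\times\cI$ has mass at most one and describes a typical report. In particular, $r_G(\nu)=\int G(C^c\mid x)d\Gamma_\nu$. Define
\[
\kappa_\delta(\nu)=\int\sum_{y\in\partial C:\ \dist(y,S)\le\delta}g(y\mid x)\,d\Gamma_\nu,
\]
\[
\kappa_\delta^*=\lim_{\eps\downarrow0}\inf\{\kappa_\delta(\nu):r_G(\nu)\le\alpha,\ \Pi_G(\nu)\ge\Psi(\alpha)-\eps\},
\qquad \kappa=\lim_{\delta\downarrow0}\kappa_\delta^*.
\]
These quantities are bounded, because $g(y\mid x)$ is bounded by \eqref{eq-basic} below. The infimum spares us from assuming that the oracle solution is unique. If $\cI$ is finite, all endpoints lie in $S$ and $\delta$ plays no role. If in addition $\R\notin\cI$, then $\kappa>0$, since $\Psi(\alpha)>0$ and, for every $x_0$,
\[
\kappa_0(\nu)\ge\big(\Pi_G(\nu)-\PP_G(|X|>x_0)\big)\min_{t\in S,\,|x|\le x_0}g(t\mid x).
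\]

\section{A procedure with finite-sample FCR control}\label{sec-proc}

As in \citet{SRRH}, a fitted model guides the choice of policy and a separate step certifies its error rate. A confidence set for the prior replaces the calibration sample. For $m\ge2$, put
\[
T=\sqrt{\log m},\qquad n=\lceil T^8\rceil,\qquad e_m=\sqrt{2\log(2m)/m},\qquad z_m=2\sqrt{2n^2/m}+e_m .
\]
Divide $(-n,n]$ into $2n^2$ bins $I_j$ of length $1/n$. A policy is \emph{binned} if it is constant on each bin and abstains outside the bins. Fix an even Schwartz function $K\ge0$ with $\int K=1$, whose Fourier transform is nonnegative and supported in $[-1/2,1/2]$. Let $K_T(y)=TK(Ty)$ and $K_0=K''/K''(0)$.

\paragraph{The procedure $\hat\cP$.}
\begin{enumerate}
\item With $\hat F$ the empirical distribution function of the $X_i$, let
\[
\hat\cQ=\{Q:\ |F_Q(x)-\hat F(x)|\le e_m\text{ for all }x\in m^{-1}\mathbb Z\cap[-m,m]\}.
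\]
If $\hat\cQ$ is empty or $\alpha<1/m$, report nothing.
\item Pick $Q_0\in\hat\cQ$. Set $\hat p_t=\int K_0(T(\theta-t))Q_0(d\theta)$ and $\hat A=\sum_{t\in S}\hat p_t\delta_t$. The fitted prior is the signed measure $\hat G=\hat A+(Q_0-\hat A)*K_T$.
\item Among strategies on binned policies that satisfy
\begin{equation}\label{eq-constraint}
\sup_{Q\in\hat\cQ}\ \E_\nu\Big[\1\{\rho\text{ is not null}\}\frac{v_Q(\rho)+(2k+3)z_m}{s_Q(\rho)}\Big]\le\alpha-\frac1m,
\end{equation}
choose $\hat\nu$ maximizing $\Pi_{\hat G}(\nu)$ to within $1/m$.
\item Draw $\rho$ from $\hat\nu$ and apply it independently to each $X_i$.
\end{enumerate}
The set $\hat\cQ$ takes finitely many values, and the choices in Steps 2 and 3 are fixed functions of it.

\begin{thm}\label{thm-valid}
If every informative set is a union of at most $k$ intervals, then $\hat\cP$ is valid for every $m\ge2$.
\end{thm}

\begin{proof}
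Fix $\theta$, labeled so that $\theta_1\le\dots\le\theta_m$, and let $G_m$ be its empirical distribution. By Hoeffding's inequality, $\PP(G_m\notin\hat\cQ)\le2(2m^2+1)(2m)^{-4}\le1/(2m)$. Let
\[
Z=\frac1m\sum_j\max_{l\le m}\Big|\sum_{i\le l}\big(\1\{X_i\in I_j\}-\PP(X_i\in I_j)\big)\Big| .
\]
Doob's $L^2$ inequality and Cauchy--Schwarz give $\E Z\le2\sqrt{2n^2/m}$. One observation changes $Z$ by at most $2/m$. McDiarmid's inequality thus gives $\PP(Z>z_m)\le1/(2m)$.

For any $C\in\cI$, the set $\{i:\theta_i\in C\}$ consists of at most $k$ runs of consecutive indices. Hence, whichever binned policy $\rho$ is drawn,
\[
\E[V/m\mid X,\rho]\le v_{G_m}(\rho)+(2k+1)Z,\qquad
\E\big[|R/m-s_{G_m}(\rho)|\ \big|\ X,\rho\big]\le Z+m^{-1/2}.
\]
For any $s>0$ we have $V/(R\vee1)\le(V/m+|R/m-s|)/s$. Take $s=s_{G_m}(\rho)$ when $\rho$ is not null. On the event $\{G_m\in\hat\cQ,\ Z\le z_m\}$, constraint \eqref{eq-constraint} then gives $\E[V/(R\vee1)\mid X]\le\alpha-1/m$. The complement has probability at most $1/m$.
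\end{proof}

\section{Optimality guarantees}\label{sec-main}

From now on Assumptions~\ref{ass-family} and~\ref{ass-prior} are in force, and $(G,\cI,w,\alpha)$ is fixed as $m\to\infty$. Our main theorem rests on three propositions and a lemma, whose proofs are in \S~\ref{app-main}. They involve two neighborhoods of $G$:
\[
\cQ^+=\Big\{Q:\|F_Q-F_G\|_\infty\le\frac{T^2}{\sqrt m}\Big\},\qquad
\cQ^-=\Big\{Q:\Big\|\frac{f_Q}f-1\Big\|_\infty\le\frac1{T^2\sqrt m}\Big\}.
\]
With high probability our procedure rules out all priors outside $\cQ^+$. No procedure can rule out a prior in the smaller set $\cQ^-$. Put $r^\pm(\nu)=\sup_{Q\in\cQ^\pm}r_Q(\nu)$.

Call a strategy \emph{tame} if each of its non-null policies abstains outside $(-n,n]$ and has $s_G(\rho)\ge T^{-2}$. Any strategy can be made tame by first restricting its policies to $(-n,n]$ and then replacing those with $s_G<T^{-2}$ by the null policy. Since $\PP_G(|X|>n)=O(T^{-4})$, this lowers $\Pi_G$, and raises $r_G$ and $\kappa_\delta$, by at most $O(T^{-2})$. All error terms below are uniform in $\nu$ and $\cP$.

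\begin{prop}\label{prop-converse}
For every valid $\cP$ there is a tame $\nu$ with $r^-(\nu)\le\alpha$ and $\Pi_G(\nu)\ge\Pi_m(\cP,G)-O(T^{-2})$.
\end{prop}

\begin{prop}\label{prop-direct}
For every tame $\nu$, $\ \Pi_m(\hat\cP,G)\ge\Pi_G(\nu)-(r^+(\nu)-\alpha)_+/\alpha-O(T^{-2})$.
\end{prop}

The main step closes the gap between the two neighborhoods.

\begin{prop}\label{prop-gap}
For every $\eps>0$ there is $\bar L<\infty$ such that the following holds for large $m$. For each tame $\nu$ there is a tame $\nu'$ with $\Pi_G(\nu')\ge\Pi_G(\nu)-\eps/T$ and
\begin{equation}\label{eq-gap}
r^+(\nu')\le\min\Big\{r^-(\nu),\ r_G(\nu)+\frac\pi T\kappa_{\bar L/T}(\nu)\Big\}+\frac\eps T .
\end{equation}
If $\cI$ is finite, then moreover $r^\pm(\nu)=r_G(\nu)+\pi\kappa_0(\nu)/T+o(1/T)$.
\end{prop}

\begin{lem}\label{lem-sens}
For fixed $\delta\ge0$, as $h\downarrow0$,
\[
\sup\{\Pi_G(\nu):r_G(\nu)+h\kappa_\delta(\nu)\le\alpha\}=\Psi(\alpha)-h\lambda\kappa^*_\delta+o(h).
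\]
\end{lem}

\begin{thm}\label{thm-main}
Under Assumptions~\ref{ass-family} and~\ref{ass-prior}:
\begin{itemize}
\item[(i)] $\hat\cP$ is optimal to second order among all valid procedures:
\[
\Pi_m(\hat\cP,G)=\Pi_m^*(G)+o\big(1/\sqrt{\log m}\big).
\]
\item[(ii)] $\hat\cP$ attains the oracle power:
\[
\Pi_m(\hat\cP,G)\ge\Psi(\alpha)-\frac{\pi\lambda\kappa+o(1)}{\sqrt{\log m}} .
\]
\item[(iii)] If $\cI$ is finite, the constant is exact:
\[
\Pi_m^*(G)=\Psi(\alpha)-\frac{\pi\lambda\kappa+o(1)}{\sqrt{\log m}} .
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) Given a valid $\cP$, take $\nu$ from Proposition~\ref{prop-converse} and then $\nu'$ from Proposition~\ref{prop-gap}. We have $r^+(\nu')\le\alpha+\eps/T$. Proposition~\ref{prop-direct} gives
\[
\Pi_m(\hat\cP,G)\ge\Pi_m(\cP,G)-(1+1/\alpha)\eps/T-O(T^{-2}).
\]
Take the supremum over $\cP$, and recall that $\eps$ is arbitrary. The reverse inequality follows from Theorem~\ref{thm-valid}.

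(ii) Fix $\delta>0$. Take a strategy within $T^{-2}$ of the supremum in Lemma~\ref{lem-sens} with $h=\pi/T$, and make it tame. For large $m$ we have $\bar L/T\le\delta$, so \eqref{eq-gap} gives $r^+(\nu')\le\alpha+\eps/T+O(T^{-2})$. By Proposition~\ref{prop-direct},
\[
\limsup_m T\big(\Psi(\alpha)-\Pi_m(\hat\cP,G)\big)\le\pi\lambda\kappa_\delta^*+(1+1/\alpha)\eps .
\]
Let $\eps$ and $\delta$ tend to zero.

(iii) By the last part of Proposition~\ref{prop-gap}, the strategy in Proposition~\ref{prop-converse} satisfies $r_G(\nu)+\pi\kappa_0(\nu)/T\le\alpha+o(1/T)$. Mixing it with the null policy removes the excess at a power cost of $o(1/T)$. Lemma~\ref{lem-sens} now bounds $\Pi_m^*(G)$ from above, and (ii) gives the matching lower bound.
\end{proof}

Only endpoints at thresholds enter $\kappa$. Endpoints that are free to move cost nothing at this order. In particular, if $S$ is empty, the loss is $o(1/\sqrt{\log m})$.

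\section{Application to testing and sign determination}\label{sec-app}

\subsection{FDR control}

If $\cI=\{\R\setminus\{0\}\}$ and $w=1$, the FCR is the FDR for the hypotheses $\theta_i=0$. The power is the expected number of true discoveries divided by $m$.

\begin{coro}
Let $G=p_0\delta_0+g\,d\theta$ satisfy Assumption~\ref{ass-prior} with $p_0>0$. The largest power of a procedure that controls the FDR at level $\alpha$ for every $\theta\in\R^m$ is
\[
\Psi\Big(\frac{\alpha\,p_0}{p_0+2\pi g(0)/\sqrt{\log m}}\Big)+o\Big(\frac1{\sqrt{\log m}}\Big).
\]
\end{coro}

\begin{proof}
Zero is listed twice in $\partial C$, so $\kappa_0(\nu)=2g(0)r_G(\nu)/p_0$. If $\lambda>0$, nearly optimal strategies have $r_G(\nu)$ close to $\alpha$, and $\kappa=2g(0)\alpha/p_0$. Apply Theorem~\ref{thm-main}(iii). If $\lambda=0$, both expressions equal $\Psi(\alpha)+o(1/T)$.
\end{proof}

Thus the best frequentist procedure performs like an oracle charged for an additional fraction $2\pi g(0)/\sqrt{\log m}$ of null hypotheses.

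\subsection{Sign classification}

For $\cI=\{(-\infty,0),(0,\infty)\}$, the FCR is the directional FDR. Formula \eqref{eq-headline} holds with $\kappa$ the average of $g(0\mid X)$ over the oracle's sign declarations. For comparison, the directional Benjamini--Hochberg procedure has directional FDR at most $\alpha/2$ when no $\theta_i$ is zero \citep{BY}. If $G$ has no atom, Proposition~\ref{prop-bayes} therefore bounds its limiting power by $\Psi(\alpha/2)\le\Psi(\alpha)-\lambda\alpha/2$. When $\lambda>0$, it stays a fixed distance below $\hat\cP$.

\subsection{Sign-determining intervals}

Let $\cI$ consist of the bounded open intervals that exclude $0$, with $w$ a non-increasing function of length satisfying Assumption~\ref{ass-family}. This is the problem of \citet{WY} with strict signs. The weight expresses the trade-off between the number of intervals and their length. Theorem~\ref{thm-main} gives a second-order optimal procedure for each such weight.

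The size of the loss depends on whether the sign constraint has a first-order cost for the oracle. Let $\Psi_h(\alpha)$ be the oracle power when the intervals must avoid $[-h,h]$, and put $b(h)=(\Psi(\alpha)-\Psi_h(\alpha))/h$. The next result is proved in \S~\ref{app-sign}.

\begin{thm}\label{thm-sign}
If $\lambda>0$ and $\liminf_{h\downarrow0}b(h)>0$, then $\Psi(\alpha)-\Pi_m^*(G)$ is of exact order $1/\sqrt{\log m}$. If $b(h)\to0$, it is $o(1/\sqrt{\log m})$.
\end{thm}

\section{Discussion and open problems}\label{sec-disc}

The oracle for informative selection can be reached without labels and without weakening the finite-sample guarantee. However, thresholds at which the prior has positive density can slow the approach to a logarithmic rate. This loss comes from validity itself. By Theorem~\ref{thm-main}(i), knowing $G$ in advance would not reduce it at this order.

Our results have three limitations. First, Assumption~\ref{ass-prior} excludes Gaussian and compactly supported priors, and we do not claim the same constant for them. Second, for continuous families we have no closed form for the optimal constant, and we do not treat atoms or hard caps on length. Third, $\hat\cP$ establishes what is attainable. Its constants are very conservative at moderate $m$, and we have neither an efficient algorithm for Step 3 nor a numerical evaluation.

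\begin{thebibliography}{99}\small
\bibitem[Armstrong et al.(2022)]{AKP} Armstrong, T. B., Koles\'ar, M. and Plagborg-M{\o}ller, M. (2022). Robust empirical Bayes confidence intervals. \emph{Econometrica} 90, 2567--2602.
\bibitem[Benjamini and Yekutieli(2005)]{BY} Benjamini, Y. and Yekutieli, D. (2005). False discovery rate--adjusted multiple confidence intervals for selected parameters. \emph{J. Amer. Statist. Assoc.} 100, 71--81.
\bibitem[Cai and Jin(2010)]{CJ} Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38, 100--145.
\bibitem[Efron(2008)]{Efron} Efron, B. (2008). Microarrays, empirical Bayes and the two-groups model. \emph{Statist. Sci.} 23, 1--22.
\bibitem[Esseen(1945)]{Esseen} Esseen, C.-G. (1945). Fourier analysis of distribution functions. \emph{Acta Math.} 77, 1--125.
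\bibitem[Fan(1991)]{Fan} Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.
\bibitem[Gazin et al.(2025)]{GHMR} Gazin, U., Heller, R., Marandon, A. and Roquain, E. (2025). Selecting informative conformal prediction sets with false coverage rate control. \emph{J. R. Stat. Soc. B} 87, 909--929.
\bibitem[Heller and Rosset(2021)]{HR} Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. \emph{J. R. Stat. Soc. B} 83, 133--155.
\bibitem[Ignatiadis and Wager(2022)]{IW} Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{J. Amer. Statist. Assoc.} 117, 1149--1166.
\bibitem[Jin(2008)]{Jin} Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Stat. Soc. B} 70, 461--493.
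\bibitem[Li et al.(2026)]{LZGS} Li, W., Zhao, G., Guo, X. and Sun, W. (2026). Conformalized large-scale selective inference with informative and trustworthy prediction sets. arXiv:2605.27012.
\bibitem[Nie and Wu(2023)]{NW} Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.
\bibitem[Solomon et al.(2026)]{SRRH} Solomon, I., Roquain, E., Rosset, S. and Heller, R. (2026). Selecting informative conformal prediction sets with an optimized FCR-controlled approach. arXiv:2605.22004.
\bibitem[Vaaler(1985)]{Vaaler} Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12, 183--216.
\bibitem[Weinstein and Yekutieli(2020)]{WY} Weinstein, A. and Yekutieli, D. (2020). Selective sign-determining multiple confidence intervals with FCR control. \emph{Statist. Sinica} 30, 531--555.
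\bibitem[Woody et al.(2022)]{WPS} Woody, S., Padilla, O. H. M. and Scott, J. G. (2022). Optimal post-selection inference for sparse signals: a nonparametric empirical Bayes approach. \emph{Biometrika} 109, 1--16.
\bibitem[Zhao and Hwang(2012)]{ZH} Zhao, Z. and Hwang, J. T. G. (2012). Empirical Bayes false coverage rate controlling confidence intervals. \emph{J. R. Stat. Soc. B} 74, 871--891.
\end{thebibliography}

\appendix

\section{Priors that the data cannot distinguish}\label{app-fourier}

\subsection{Notation}

The letter $c$ denotes a finite constant depending only on $(G,\cI,w,\alpha)$ and the fixed kernels. The letter $\tau$ denotes a bound that is $O(T^{-N})$ for every $N$, uniformly in all other variables. Both may change from line to line. We put $\tau_x=\tau/f(x)$. A tame strategy has $\int f(x)^{-1}d\Gamma_\nu\le2nT^2$, so an error $\tau_x$ integrates to $\tau$.

The \emph{spectrum} of a function is the support of its distributional Fourier transform, with $\hat q(\omega)=\int q(y)e^{-i\omega y}dy$. We use the standard bound $\|q\|_1\le c(\|\hat q\|_2+\|\hat q'\|_2)$.

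Since $g(y)\le e^{c|x-y|}g(x)$, the function $g$ is bounded and Lipschitz, and $g\le cf$. For $j\le2$ and $|y-y'|\le1$ it follows that
\begin{equation}\label{eq-basic}
|\phi^{(j)}(x-y')|\,g(y)\le cf(x),\qquad \int|\phi^{(j)}(x-\theta)|\,g(\theta)d\theta\le cf(x).
\end{equation}
So $g(y\mid x)$ is bounded and Lipschitz in $y$, uniformly in $x$. For any bounded, rapidly decreasing $J$, splitting at $|y-\theta|=1$ gives
\begin{equation}\label{eq-local}
\int|J(T(y-\theta))|\,g(\theta)d\theta=O(g(y)/T)+\tau .
\end{equation}

Given $Q$, let $H(y)=(Q-G)((-\infty,y])$. Each endpoint $y\in\partial C$ carries its type, left or right. For a left endpoint put $E_y=(-\infty,y]$ and $H[y]=H(y)$. For a right endpoint put $E_y=[y,\infty)$ and $H[y]=-H(y-)$. In both cases $H[y]=(Q-G)(E_y)$. Define
\[
\Lambda_Q(x,y)=\frac1{f(x)}\int_{E_y}\phi(x-\theta)\,dH(\theta).
\]
The function $\1_{C^c}-\sum_{y\in\partial C}\1_{E_y}$ is a constant of modulus less than $k$. Lemma~\ref{lem-low}(b) below gives $\|f_Q-f\|_\infty\le\tau$ on $\cQ^+$. Hence, for tame $\nu$ and $Q\in\cQ^+$,
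\begin{equation}\label{eq-decomp}
r_Q(\nu)=r_G(\nu)+\int\sum_{y\in\partial C}\Lambda_Q(x,y)\,d\Gamma_\nu+O(\tau).
\end{equation}

\subsection{The outer neighborhood}

We use the following result \citep[\S~1 and Lemma 5]{Vaaler}. There is an entire function $B$ of exponential type $2\pi$, real on $\R$, such that
\[
B(0)=1,\qquad 0\le B(u)-\sgn(u)\le2\Big(\frac{\sin\pi u}{\pi u}\Big)^2,\qquad\int(B-\sgn)=1 .
\]
It is bounded on $\R$, so its spectrum lies in $[-2\pi,2\pi]$.

\begin{lem}\label{lem-low}
Let $Q\in\cQ^+$.
\begin{itemize}
\item[(a)] If $q\in L^1$ has spectrum in $\{|\omega|\le T-\sqrt T\}$, then $\|H*q\|_\infty\le\tau\|q\|_1$.
\item[(b)] If $\psi$ is continuous, $|\psi|\le2$, and $\psi$ has spectrum in $\{|\omega|\le T-2\sqrt T\}$, then $|\int\psi(\theta)\phi(x-\theta)dH(\theta)|\le\tau$.
\item[(c)] If $y\in S$ or $G$ has no atoms, then $\Lambda_Q(x,y)\le\pi g(y\mid x)/T+O(T^{-3/2})+\tau_x$.
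\end{itemize}
\end{lem}

\begin{proof}
(a) Let $W=T-\sqrt T$. Let $\hat N(\omega)$ be $e^{\omega^2/2}$ times a smooth cutoff with bounded derivative, equal to $1$ for $|\omega|\le W$ and to $0$ for $|\omega|\ge W+1$. Then $q=\phi*N*q$, and for large $m$,
\[
\|N\|_1\le cT^2e^{(W+1)^2/2}\le cT^2\sqrt m\,e^{-T^{3/2}/2}.
\]
Since $H*\phi=F_Q-F_G$ is bounded by $T^2/\sqrt m$, the claim follows.

(b) Write $\phi=\phi_1+\phi_2$ with $\hat\phi_1(\omega)=\hat\phi(\omega)\chi_0(\omega/\sqrt T)$. Here $\chi_0$ is smooth, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Then $\|\phi_2\|_\infty\le\tau$ and $\|\phi_1\|_1+\|\phi_1'\|_1\le c$. The contribution of $\phi_2$ is at most $\tau$. The derivative of $\psi(\theta)\phi_1(x-\theta)$ has spectrum in $[-W,W]$, and its $L^1$ norm is at most $cT$ by Bernstein's inequality. Integrate by parts and apply (a).

(c) By symmetry, let $y$ be a left endpoint. Put $\Delta=2\pi/(T-2\sqrt T)$ and $\psi(\theta)=\{1+B((y-\theta)/\Delta)\}/2$. Then $\psi(\theta)-\1_{E_y}(\theta)=d((\theta-y)/\Delta)$, where $d(0)=0$, $0\le d(u)\le1\wedge u^{-2}$ and $\int d=1/2$. Since $Q$ is a positive measure, (b) gives
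\[
\Lambda_Q(x,y)\le\tau_x+\int d\big((\theta-y)/\Delta\big)\,G(d\theta\mid x).
\]
An atom at $y$ contributes zero, and atoms at other thresholds contribute $O(\Delta^2)$. As $g(\cdot\mid x)$ is bounded and Lipschitz, the continuous part contributes $\Delta g(y\mid x)/2+O(\Delta^2\log(1/\Delta))$.
\end{proof}

\begin{lem}\label{lem-expand}
Let $Q\in\cQ^+$ satisfy $dH\ge-g\,d\theta$, which is automatic if $G$ has no atoms. Then, for $|y-y'|\le1$,
\[
|H(y)|\le\frac{cg(y)}T+\tau,\qquad\Big|\int_y^{y'}H(\theta)d\theta\Big|\le\frac{cg(y)}{T^2}+\tau,
\]
and
\begin{equation}\label{eq-expand}
\Lambda_Q(x,y)=\frac{\phi(x-y)}{f(x)}H[y]+O(T^{-2}+\tau_x).
\end{equation}
In particular, $|\Lambda_Q(x,y)|\le c/T+\tau_x$.
\end{lem}

\begin{proof}
We have $|dH|\le dH+2g\,d\theta$. Lemma~\ref{lem-low}(a) and \eqref{eq-local} give
\[
|dH|*K_T\le H*K_T'+2g*K_T\le cg+\tau .
\]
Since $K\ge K(0)\cos(1/2)>0$ on $[-1,1]$, the $|dH|$-mass of $[y-1/T,y+1/T]$ is at most $cg(y)/T+\tau$.

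Let $J(u)=\1\{u\ge0\}-\int_{-\infty}^uK$, which is rapidly decreasing. Then
\[
H(y)-(H*K_T)(y)=\int J(T(y-\theta))\,dH(\theta),\qquad\|H*K_T\|_\infty\le\tau .
\]
Summing the mass bound over intervals of length $2/T$ proves the first inequality. The function $H_1(y)=\int J(T(y-\theta))H(\theta)d\theta$ is an antiderivative of $H-H*K_T$. By the first inequality and \eqref{eq-local}, $|H_1|\le cg/T^2+\tau$. This proves the second inequality. Finally,
\[
f(x)\Lambda_Q(x,y)=\phi(x-y)H[y]+\int_{E_y}\phi'(x-\theta)H(\theta)d\theta .
\]
In the integral, replace $H$ by $H_1'$ at a cost $\tau$, integrate by parts again, and use \eqref{eq-basic}.
\end{proof}

\subsection{The inner neighborhood}

Let $a(z)=\big(\int e^{i\omega z-\omega^4}d\omega\big/\int e^{-\omega^4}d\omega\big)^2$. This function is entire, $a(0)=1$, and $0\le a\le1$ on $\R$. Shift the contour to $\R\pm i$ and use $\mathrm{Re}(\omega\pm i)^4\ge\omega^4/2-17$. This gives
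\begin{equation}\label{eq-bump}
|a(u+iv)|\le c\exp(-|u|+c|v|^{4/3}).
\end{equation}
By Cauchy's formula, each derivative of $a$ is $O(e^{-|u|})$ on $\R$. Put $\sigma=T^{-1/4}$. For large $m$,
\begin{equation}\label{eq-under}
g(t)e^{-|\theta-t|/\sigma}\le g(\theta)e^{-|\theta-t|/(2\sigma)}.
\end{equation}

\begin{lem}\label{lem-hide}
Fix $\beta\in(0,1)$. For $t\in S$, let $\eta_t$ be right-continuous with $|\eta_t|\le1/\beta$. Suppose that $\eta_t(u)+(1-\beta)u$ is non-decreasing and that $\eta_t$ has no spectrum in $(-1-\beta,1+\beta)$. Set
\[
H(\theta)=\frac1T\sum_{t\in S}g(t)\,a\Big(\frac{\theta-t}\sigma\Big)\eta_t\big(T(\theta-t)\big).
\]
For large $m$, uniformly in the $\eta_t$, we have $dH\ge-g\,d\theta$, and $Q=G+dH$ is a prior in $\cQ^-$.
\end{lem}

\begin{proof}
The derivative of the term indexed by $t$ is, as a measure, at least
\[
-g(t)\Big\{(1-\beta)a+\frac{|a'|}{\beta T\sigma}\Big\}\Big(\frac{\theta-t}\sigma\Big)d\theta .
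\]
For $|\theta-t|\le\sqrt\sigma$ this is at least $-(1-\beta+o(1))g(\theta)d\theta$. Elsewhere it is at least $-o(1)g(\theta)d\theta$, by \eqref{eq-under}. So $dH\ge-g\,d\theta$. Since $H(\pm\infty)=0$, $Q$ is a probability measure.

Next, $f_Q(x)-f(x)=T^{-1}\sum_t\int\eta_t(T(\theta-t))q_t(\theta)d\theta$, where $q_t(\theta)=g(t)a((\theta-t)/\sigma)\phi'(x-\theta)$. Let $Y=(1+\beta)T$ and $\tilde q_t(\theta)=\{q_t(\theta+iY)+q_t(\theta-iY)\}/2$. By \eqref{eq-bump}, \eqref{eq-under} and \eqref{eq-basic},
\[
\|\tilde q_t\|_1\le cY\exp\big(Y^2/2+cT^{5/3}\big)f(x).
\]
The Fourier transform of $\tilde q_t$ is $\hat q_t(\omega)\cosh(Y\omega)$. Let $\hat N(\omega)$ be $1/\cosh(Y\omega)$ times a smooth cutoff with bounded derivative, equal to $0$ for $|\omega|\le Y-2$ and to $1$ for $|\omega|\ge Y-1$. Then $\|N\|_1\le cYe^{-Y(Y-2)}$. The Schwartz function $q_t-\tilde q_t*N$ has spectrum in $[-Y+1,Y-1]$, so it integrates to zero against $\eta_t(T(\cdot-t))$. Therefore
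\[
\Big|\frac{f_Q(x)}{f(x)}-1\Big|\le\frac{cY^2}\beta\exp\big(-Y^2/2+2Y+cT^{5/3}\big)=m^{-(1+\beta)^2/2+o(1)} .\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec-main}}\label{app-main}

We use two elementary facts. First, mixing a strategy with the null policy with probability $p$ multiplies $\Pi_G$, $r_Q$ and $\kappa_\delta$ by $1-p$. An excess $e$ over the level $\alpha$ can thus be removed at a power cost of at most $e/\alpha$. Second, if $\bar\phi_\theta$ denotes the average of $\phi(\cdot-\theta)$ over each bin, then
\begin{equation}\label{eq-bin}
\int_{-n}^n|\phi(x-\theta)-\bar\phi_\theta(x)|\,dx\le\|\phi'\|_1/n\le1/n .
\end{equation}

\subsection{Proofs of Propositions~\ref{prop-converse} and~\ref{prop-bayes}}\label{app-reduction}

From the data and the output of $\cP$, form a binned policy $\hat\rho$ as follows. For $x\in I_j$, it copies the decision made for a uniformly chosen $i$ with $X_i\in I_j$. It abstains if there is no such $i$. Let $\nu$ be the law, under the prior $G$, of the policy that equals $\hat\rho$ on the event $\mathcal A=\{s_G(\hat\rho)\ge T^{-2}\}$ and is null otherwise. Then $\nu$ is tame.

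Now let the prior be any $Q\in\cQ^-$. Given the data and the decisions, the mean of $V/m$ is $\bar V=m^{-1}\sum_iD_iQ(C_i^c\mid X_i)$. We pass from $\bar V$ to $v_Q(\hat\rho)$ in three steps, and bound the mean absolute error of each.
\begin{enumerate}
\item Drop the observations outside the bins. This costs $\PP_Q(|X|>n)=O(T^{-4})$.
\item Replace the posterior given $X_i$ by the posterior given its bin. The mean total variation distance is at most
\[
\sum_j\int\!\!\int_{I_j}\Big|\phi(x-\theta)-\bar\phi_\theta(x)\frac{f_Q(x)}{\bar f_Q(x)}\Big|dx\,Q(d\theta)\le\frac2n,
\]
where $\bar f_Q=\int\bar\phi_\theta Q(d\theta)$. The bound follows by inserting $\bar\phi_\theta(x)$ and using \eqref{eq-bin} twice.
\item Replace the bin frequencies by the bin probabilities. This costs $\sqrt{2n^2/m}$.
\end{enumerate}
Hence $\E_Q|\bar V-v_Q(\hat\rho)|=O(T^{-4})$. The same steps, together with $|s_Q-s_G|\le m^{-1/2}$, give $\E_Q|R/m-s_G(\hat\rho)|=O(T^{-4})$. For $Q=G$ they give $\E_G\Pi_G(\hat\rho)=\Pi_m(\cP,G)+O(T^{-4})$. Since $\Pi_G\le s_G$, we obtain $\Pi_G(\nu)\ge\Pi_m(\cP,G)-O(T^{-2})$.

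As $\bar V\le R/m$, on $\mathcal A$ we have
\[
\frac{v_Q(\hat\rho)}{s_G(\hat\rho)}\le\frac{m\bar V}{R\vee1}+T^2\big(|\bar V-v_Q(\hat\rho)|+|R/m-s_G(\hat\rho)|\big).
\]
The mean of the first term on the right is the FCR averaged over $Q$, which is at most $\alpha$. So $\E_Q[\1_{\mathcal A}v_Q(\hat\rho)/s_G(\hat\rho)]\le\alpha+O(T^{-2})$.

This integrand is at most $2$, and it depends only on the data and the procedure's randomization. The Kullback--Leibler divergence between the laws of the data under $Q$ and $G$ is at most $m\|f_Q/f-1\|_\infty^2\le T^{-4}$. By Pinsker's inequality, we may replace $\E_Q$ by $\E_G$ at a cost $O(T^{-2})$. Thus $r^-(\nu)\le\alpha+O(T^{-2})$. Mixing with the null policy proves Proposition~\ref{prop-converse}.

The same argument with $Q=G$ alone gives the upper bound in Proposition~\ref{prop-bayes}. For the lower bound, a policy $\rho$ applied to iid pairs has FCR equal to $\PP(R>0)\,v_G(\rho)/s_G(\rho)$, as one sees by conditioning on the $D_i$ \citep[Proposition 2.1]{SRRH}. So a strategy $\nu$ has FCR at most $r_G(\nu)$ and power $\Pi_G(\nu)$. \qed

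\subsection{Proof of Proposition~\ref{prop-direct}}

Given $\theta$, the data and $\rho$, the conditional power is within $2kZ$ of $\Pi_{G_m}(\rho)$, as in the proof of Theorem~\ref{thm-valid}. Integration by parts gives $|\Pi_{G_m}(\rho)-\Pi_G(\rho)|\le cn\|G_m-G\|_\infty$, where the norm refers to distribution functions. Both bounds have mean $O(\tau)$. Hence $\Pi_m(\hat\cP,G)=\E\,\Pi_G(\hat\nu)+O(\tau)$, with $\hat\nu$ null if the procedure stops at Step 1.

With probability at least $1-1/(2m)$ we have $G\in\hat\cQ$, and we work on this event. Every $Q\in\hat\cQ$ then has $\|F_Q-F_G\|_\infty\le2e_m+1/m+\PP_G(|X|>m)$. So $\hat\cQ\subset\cQ^+$ for large $m$.

\emph{The objective.} We have $K_0(0)=1$ and $\int K_0=0$, and $g$ is Lipschitz. Lemma~\ref{lem-low}(a) therefore gives $\hat p_t=p_t+O(T^{-2})$. With $A=\sum_tp_t\delta_t$,
\[
\hat G-G=(Q_0-G)*K_T+(\hat A-A)*(\delta_0-K_T)+(g*K_T-g).
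\]
The first term has density $O(\tau)$, by Lemma~\ref{lem-low}(a). The second has total variation $O(T^{-2})$. Since $K$ is even and $|g'|\le cg$, Taylor's formula bounds the distribution function of the third by $cg/T^2+\tau$. By parts and \eqref{eq-basic}, its integral against $\phi(x-\theta)$ over any $C\in\cI$ has modulus at most $cf(x)/T^2+\tau$. Integrating over $|x|\le n$, we get $\Pi_{\hat G}(\rho)=\Pi_G(\rho)+O(T^{-2})$ for all binned $\rho$.

\emph{The constraint.} Mix $\nu$ with the null policy until $r^+(\nu)\le\alpha-T^{-2}$. The power cost is within the amount allowed in the statement. Replace each policy $\rho$ by its average $\bar\rho$ over each bin. By \eqref{eq-bin}, this changes $s_Q$, $v_Q$ and $\Pi_Q$ by at most $1/n$, for every prior $Q$. For $Q\in\cQ^+$ we also have $|s_Q(\rho)-s_G(\rho)|\le\tau$. For non-null $\rho$, tameness then gives
\[
\frac{v_Q(\bar\rho)+(2k+3)z_m}{s_Q(\bar\rho)}\le\frac{v_Q(\rho)}{s_G(\rho)}+O(T^{-6}).
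\]
So the binned strategy satisfies \eqref{eq-constraint} for large $m$. Step 3 yields $\Pi_G(\hat\nu)\ge\Pi_G(\nu)-O(T^{-2})$. \qed

\subsection{Proof of Proposition~\ref{prop-gap}}

\paragraph{Finite families.} All endpoints lie in $S$. By \eqref{eq-decomp} and Lemma~\ref{lem-low}(c),
\[
r^-(\nu)\le r^+(\nu)\le r_G(\nu)+\pi\kappa_0(\nu)/T+o(1/T).
\]
Let $\saw$ be the $2\pi$-periodic function equal to $\pi-u$ on $[0,2\pi)$. Its spectrum consists of the nonzero integers, $\saw(u)+u$ is non-decreasing, and $\saw(0)=-\saw(0-)=\pi$. For small $\beta$, apply Lemma~\ref{lem-hide} with
\[
\eta_t(u)=\frac{1-\beta}{1+\beta}\saw\big((1+\beta)u\big).
\]
For both types of endpoint, the resulting $Q\in\cQ^-$ has $H[t]=\frac{1-\beta}{1+\beta}\pi g(t)/T+O(\tau)$. By \eqref{eq-decomp} and \eqref{eq-expand},
\[
r^-(\nu)\ge r_G(\nu)+\frac{1-\beta}{1+\beta}\cdot\frac{\pi\kappa_0(\nu)}T-O(T^{-2}).
\]
Since $\beta$ is arbitrary, all the claims hold with $\nu'=\nu$.

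\paragraph{Infinite families.} Now $G$ has no atoms, so Lemma~\ref{lem-expand} applies to every $Q\in\cQ^+$. It suffices to prove the claims with $c\eps$ in place of $\eps$, for small $\eps$ with $1/\eps$ an integer.

\emph{Step 1: choice of a scale.} Let $L_0=1/\eps$, $L_{j+1}=L_j^4$ and $\bar L=L_{1/\eps}$. Given $L$, call an endpoint $y$ \emph{near} if $T\dist(y,S)\le L$, \emph{far} if $T\dist(y,S)>L^4$, and \emph{intermediate} otherwise. A set has at most $2k$ endpoints. So for some $L\in\{L_j:j<1/\eps\}$, the number of intermediate endpoints has $\Gamma_\nu$-integral at most $2k\eps$. Fix this $L$ and put $\gamma=L^{-2}$. For given $\eps$, only finitely many values of $L$ can occur, so the estimates below are uniform in $\nu$.

\emph{Step 2: the strategy $\nu'$.} Let $\chi(u)$ be $0$ for $|u|\le L$, $1$ for $|u|\ge2L$, and linear in between. For $y\in\R$, let $t$ be the nearest threshold and $u=T(y-t)$. With $U$ uniform on $[-1/2,1/2]$, define
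\[
\Xi(y)=y+\frac1T\big\{\gamma u(1-\chi(u))+UL\chi(u)\big\}.
\]
If $S$ is empty, take $\Xi(y)=y+UL/T$. The map $\Xi$ fixes $S$ and has slope at least $1/2-2\gamma>0$. Let $\nu'$ report $\Xi(C)$ whenever $\nu$ reports $C$. The selection probabilities do not change, so $\nu'$ is tame.

We have $|\Xi(y)-y|\le L/T$ and $|\E_U\Xi(y)-y|\le2\eps/T$. Both $w(C)$ and $G(C\mid x)$ have bounded Lipschitz gradients in the endpoints outside $S$. By Taylor's formula, for large $m$,
\begin{equation}\label{eq-dithercost}
|\Pi_G(\nu')-\Pi_G(\nu)|+|r_G(\nu')-r_G(\nu)|\le c\eps/T .
\end{equation}

\emph{Step 3: the second bound in \eqref{eq-gap}.} Fix $Q\in\cQ^+$. If $T\dist(y,S)\ge2L$, then $\Xi(y)$ is uniform on an interval of length $L/T$ centered at $y$. By Lemma~\ref{lem-expand}, the average of $H$ over this interval has modulus at most $cg(y)/(LT)+\tau$. Replacing $\phi(x-\Xi(y))$ by $\phi(x-y)$ in \eqref{eq-expand} costs $O(L/T^2+\tau_x)$, by \eqref{eq-basic}. Hence
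\begin{equation}\label{eq-far}
|\E_U\Lambda_Q(x,\Xi(y))|\le c\eps/T+\tau_x .
\end{equation}
For the other endpoints, Lemma~\ref{lem-low}(c) gives $\Lambda_Q(x,\Xi(y))\le\pi g(y\mid x)/T+o(1/T)+\tau_x$. As $2L\le\bar L$, the second bound follows from \eqref{eq-decomp} and \eqref{eq-dithercost}.

\emph{Step 4: the first bound in \eqref{eq-gap}.} For the same $Q$, we build $Q^\circ\in\cQ^-$ that affects $\nu$ as $Q$ affects $\nu'$.

Take an even Schwartz function $q$ whose transform equals $1$ for $|\omega|\le1-\gamma/4$ and vanishes for $|\omega|\ge1-\gamma/8$. Let $\tilde H=H-H*(Tq(T\cdot))$. Then $\tilde H$ has no spectrum in $\{|\omega|<(1-\gamma/4)T\}$. By Lemma~\ref{lem-low}(a), $\tilde H-H$ and its derivative are $O(\tau)$. Let $\fej(u)=(2\sin(u/2)/u)^2$, which has spectrum $[-1,1]$, and define
\[
\eta_t(u)=(1-2\eps)\,\fej(u/L^3)\,\frac T{g(t)}\,\tilde H\Big(t+\frac{(1+\gamma)u}T\Big).
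\]
We check the conditions of Lemma~\ref{lem-hide} with $\beta=\gamma/4$. First, Lemma~\ref{lem-expand} gives $|\eta_t|\le c\le1/\beta$. Second, the spectrum of $\eta_t$ avoids all frequencies of modulus less than
\[
(1+\gamma)(1-\gamma/4)-L^{-3}\ge1+\gamma/4 .
\]
Third, $dH\ge-g\,d\theta$ gives
\[
d\eta_t\ge-(1-2\eps)\Big\{(1+\gamma)\fej(u/L^3)\frac{g(t+(1+\gamma)u/T)}{g(t)}+cL^{-3}+\tau\Big\}du .
\]
The product of $\fej(u/L^3)$ and the density ratio is at most $1+o(1)$. For $|u|\le\sqrt T$ this follows from the continuity of $g$. For $|u|>\sqrt T$ it follows from the decay of $\fej$ and the boundedness of $g$. So the expression in braces is at most $1+\eps$, and $d\eta_t\ge-(1-\eps)du\ge-(1-\beta)du$.

Let $Q^\circ=G+dH^\circ$ be the prior given by Lemma~\ref{lem-hide}. We compare $\Lambda_{Q^\circ}(x,y)$ with $\E_U\Lambda_Q(x,\Xi(y))$.
\begin{itemize}
\item If $y$ is near, then $\Xi(y)=t+(1+\gamma)u/T$, and the factors $a$ and $\fej$ are $1+O(\eps)$. The other thresholds contribute $O(\tau)$. So $|H^\circ[y]-H[\Xi(y)]|\le c\eps/T$. By \eqref{eq-expand} and \eqref{eq-basic}, the two quantities differ by at most $c\eps/T+\tau_x$.
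\item If $y$ is far, each factor $\fej$ is at most $4L^{-2}$. So $|H^\circ[y]|\le c\eps g(y)/T$, by \eqref{eq-under}. By \eqref{eq-expand} and \eqref{eq-far}, both quantities have modulus at most $c\eps/T+\tau_x$.
\item If $y$ is intermediate, both have modulus at most $c/T+\tau_x$. By Step 1, these endpoints contribute at most $c\eps/T$ in total.
\end{itemize}
By \eqref{eq-decomp} and \eqref{eq-dithercost}, $r_Q(\nu')\le r_{Q^\circ}(\nu)+c\eps/T\le r^-(\nu)+c\eps/T$. The strategy $\nu'$ does not depend on $Q$, so we may take the supremum over $Q\in\cQ^+$. \qed

\subsection{Proof of Lemma~\ref{lem-sens}}

Since $\kappa_\delta\le c$, the supremum is at least $\Psi(\alpha-ch)$, which tends to $\Psi(\alpha)$. A feasible strategy within $h^2$ of the supremum therefore has $\kappa_\delta(\nu)\ge\kappa_\delta^*-o(1)$. Its power is at most $\Psi(\alpha-h\kappa^*_\delta+o(h))$, which proves the upper bound.

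For the lower bound, fix $e\in(0,\alpha)$. Choose $\nu_1$ with $r_G\le\alpha$, $\Pi_G\ge\Psi(\alpha)-h^2$ and $\kappa_\delta\le\kappa_\delta^*+h$. Choose $\nu_2$ with $r_G\le\alpha-e$ and $\Pi_G\ge\Psi(\alpha-e)-h^2$. For small $h$, the mixture that gives $\nu_2$ the weight $p=h(\kappa_\delta^*+h)/(e-ch)$ is feasible. Its power is at least $\Psi(\alpha)-p\{\Psi(\alpha)-\Psi(\alpha-e)\}-h^2$. Divide the loss by $h$, let $h\downarrow0$, and then let $e\downarrow0$. \qed

\section{Proof of Theorem~\ref{thm-sign}}\label{app-sign}

By Theorem~\ref{thm-main}(ii) and Proposition~\ref{prop-bayes}, the loss $\Psi(\alpha)-\Pi_m^*(G)$ lies between $-O(T^{-2})$ and $O(1/T)$.

Suppose that $b(h)\to0$, and fix $\eps$. Take a strategy within $T^{-2}$ of $\Psi_{2\bar L/T}(\alpha)=\Psi(\alpha)-o(1/T)$, and make it tame. It has $\kappa_{\bar L/T}=0$. By Propositions~\ref{prop-gap} and~\ref{prop-direct}, the loss is at most $(1+1/\alpha)\eps/T+o(1/T)$. This proves the second claim.

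Suppose now that $\lambda>0$ and $b(h)\ge b_0>0$ for small $h$. Given a valid procedure, take $\nu$ from Proposition~\ref{prop-converse}. For a small constant $h>0$, put
\[
M=\int G\big(C\cap[-h/T,h/T]\ \big|\ x\big)\,d\Gamma_\nu .
\]
Remove $[-h/T,h/T]$ from each reported interval. If nothing is left, report any informative interval that avoids this zone. Shortening an interval does not lower its weight. So the power falls by at most $M$, and $r_G$ rises by at most $M$. After mixing with the null policy, we obtain
\begin{equation}\label{eq-sign1}
\Psi(\alpha)-\Pi_G(\nu)\ge b_0h/T-(1+1/\alpha)M .
\end{equation}

Next, let $\eta^0(u)$ equal $(h-u)/2$ on $[0,h)$, $-(h+u)/2$ on $(-h,0)$, and zero elsewhere. Fix an even Schwartz function $q$ with $\hat q=1$ on $[-2,2]$, and put $\eta=\eta^0-\eta^0*q$. Since $\|\eta^0\|_1=h^2/2$, the function $\eta^0*q$ and its derivative are bounded by $ch^2$. For small $h$, Lemma~\ref{lem-hide} applies to $\eta$ with $\beta=1/4$ and gives a prior $Q\in\cQ^-$.

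For an interval $C=(y_1,y_2)$ that excludes zero,
\[
\eta^0(Ty_1)-\eta^0(Ty_2-)=\frac T2\,\big|C\cap[-h/T,h/T]\big| .
\]
So \eqref{eq-decomp}, \eqref{eq-expand} and \eqref{eq-under} give $\alpha\ge r_Q(\nu)\ge r_G(\nu)+M/2-ch^2/T$ for large $m$. By concavity, $\Psi(a)\le\Psi(\alpha)+\lambda(a-\alpha)$ for all $a\ge0$. Hence
\begin{equation}\label{eq-sign2}
\Psi(\alpha)-\Pi_G(\nu)\ge\lambda\big(M/2-ch^2/T\big).
\end{equation}

If $(1+1/\alpha)M\le b_0h/(2T)$, use \eqref{eq-sign1}; otherwise use \eqref{eq-sign2}. For a sufficiently small fixed $h$, either bound is at least a positive constant times $1/T$. The constant does not depend on the procedure, so Proposition~\ref{prop-converse} completes the proof. \qed

\end{document}
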